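# The exact minimax risk of imbalanced classification using near-miss instances

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imbalanced classification; Learning using privileged information; Minimax risk

## Abstract

When positive instances are scarce, negatives that almost became positive can partly replace them. Tanimoto et al. (2022) implemented this idea with soft labels. For linear models of norm at most $B$, features of norm at most $X$, and $N$ instances, they bounded the estimation error by $2BX\sqrt{\bar V/N}$, where $\bar V$ measures the remaining imbalance. They bounded the bias separately through a total variation distance $\beta$. We determine the best possible guarantee for convex nonincreasing Lipschitz losses. With a quadratic penalty, the estimation error is at most $(\frac12+o(1))BX\sqrt{V/N}$, where $V\le\bar V$. This is asymptotically at most a quarter of the earlier bound, and half of the stochastic gradient guarantee under strong imbalance. The excess cost-sensitive risk, bias included, is at most $(\frac12+o(1))BX(\beta+\sqrt{\beta^2+V/N})$. Both bounds have explicit finite-sample forms. When near-miss instances are plentiful and the imbalance is strong, we prove that both are minimax optimal, including the leading constant.

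## 1. Introduction

Many prediction tasks concern events that have been observed only a few times. A river seldom overflows, and a well-maintained machine seldom fails. The records are nevertheless rich in occasions on which the water level or the wear came close to its limit. These near-miss instances carry a negative label, but their features may resemble those of the positives.

Tanimoto et al. (2022) exploited them through a numerical variable, the *positivity*, which is observed only during training. Their method converts positivity into a soft label and rebalances the class costs. Their main theorem bounds the estimation error of the resulting proxy loss, and a separate proposition bounds the bias caused by changing the labels.

The decision to use near-miss instances rests on a comparison of these two errors, so their actual sizes matter. At a square-root rate, a factor of four in the error is a factor of sixteen in the number of rare events that must be collected. We therefore ask how small the errors can be made, how they combine, and whether another use of positivity could do better.

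We make three contributions. First, we show that a quadratic penalty lowers the leading constant of the estimation error from $2$ to $1/2$. The best earlier constant that we know of, for any algorithm, is $1$. Second, we bound the bias and the variance jointly and find that their combined cost is smaller than their sum. Third, we prove matching lower bounds over all learners of linear scoring functions. A special case is the exact asymptotic minimax risk of ordinary hinge-loss classification with bounded norms, which to our knowledge was known only up to a constant factor.

## 2. Problem statement

The training set $S$ consists of $N$ independent copies $(x_n,z_n)$ of a pair $(x,z)$, where $x\in\mathbb R^d$ is the feature vector and $z\in\mathbb R$ is the positivity. The label is $y=I(z\ge0)$. The class probabilities $p_+=\mathbb E[y]$ and $p_-=1-p_+$ are positive. At test time only $x$ is available, and it is classified by the sign of a score $w^\top x$.

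Given a loss $\ell$ and costs $C_+,C_->0$, the target is the cost-sensitive risk (Elkan, 2001)

$$L(w)=\mathbb E\left[C_+\,y\,\ell(w^\top x)+C_-(1-y)\,\ell(-w^\top x)\right].\tag{1}$$

We call the choice $C_\pm=1/(2p_\pm)$ the *balanced setting*. Throughout, $\|\cdot\|$ is the Euclidean norm and $(u)_+=\max\{u,0\}$.

## 3. Learning with positivity and a quadratic penalty

This section defines our learner and compares its guarantees with earlier ones.

### 3.1. Proposed learner

Let $s=s(z)\in[0,1]$ be a soft label. Tanimoto et al. (2022) take $s(z)=1/(1+e^{-z/T})$ with a temperature $T$. We keep the subscript $T$, but allow any measurable $s$ for which $p_{T,+}=\mathbb E[s]$ and $p_{T,-}=1-p_{T,+}$ are positive. The choice $s=y$ gives conventional cost-sensitive learning.

As in their analysis, the costs are rebalanced at the population level. This gives the weights

$$a(z)=\frac{C_+p_+}{p_{T,+}}\,s(z),\qquad b(z)=\frac{C_-p_-}{p_{T,-}}\,(1-s(z)).$$

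The empirical proxy loss is

$$\hat L_T(w)=\frac1N\sum_{n=1}^N\left\{a(z_n)\,\ell(w^\top x_n)+b(z_n)\,\ell(-w^\top x_n)\right\},\tag{2}$$

and $L_T(w)$ denotes its expectation. For $\mu>0$, we study

$$\hat w_\mu=\operatorname*{argmin}_{\|w\|\le B}\left\{\hat L_T(w)+\frac{\mu X}{2B}\|w\|^2\right\},\tag{3}$$

where $X$ bounds the feature norm. For the hinge or logistic loss, (3) is an instance-weighted support vector machine or logistic regression with a norm constraint.

### 3.2. Comparison with bounds for imbalanced classification

Aghbalou et al. (2024) obtained bounds for balanced empirical risk minimization in terms of the expected minority size $Np_+$. They treat VC-type classes and derive faster rates under a Bernstein condition. Ahmad et al. (2025) and Xia and Klusowski (2026) analyzed synthetic oversampling. The general bound of Xia and Klusowski adds a Rademacher complexity to a total variation cost of transfer, as the bound of Tanimoto et al. (2022) does. Kamalaruban and Williamson (2018) studied how costs enter minimax lower bounds.

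These works cover other model classes and focus on rates. We stay with bounded linear models, assume no curvature or margin condition, and identify the leading constant.

### 3.3. Comparison with stochastic convex optimization

Without weights, the excess risk of a bounded linear model has order $BX/\sqrt N$. Rademacher analysis gives the constant $2$ (Bartlett & Mendelson, 2002), and the textbook stability analysis of penalized minimization gives $\sqrt8$ (Shalev-Shwartz & Ben-David, 2014). Averaged stochastic gradient descent (SGD) gives $1$ (Nemirovski et al., 2009). Applied to (2) with a convex nonincreasing loss, the SGD guarantee is

$$BX\sqrt{\mathbb E[\max\{a,b\}^2]/N}.\tag{4}$$

Lower bounds that match up to universal constants are known for stochastic first-order oracles (Agarwal et al., 2012) and for linear stochastic optimization (Yang & Yuan, 2026). Our results close the constant-factor gap for the present problem, in the spirit of Pinsker's (1980) theorem for Gaussian estimation.

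## 4. Theoretical analysis

We first bound the estimation error, then include the bias, and finally show that both bounds are optimal. The proofs are in the appendices.

### 4.1. Setup

**Assumption 1.** The model class consists of the scores $w^\top x$ with $\|w\|\le B$.

**Assumption 2.** $\|x\|\le X$ almost surely.

**Assumption 3.** $\ell$ is 1-Lipschitz.

**Assumption 4.** $\ell$ is convex and nonincreasing.

The first three assumptions are those of Tanimoto et al. (2022). The fourth is additional. It holds for the hinge and logistic losses, which are the losses they use.

Let $w^*$ and $w_T^*$ minimize $L$ and $L_T$ over $\|w\|\le B$. Their Theorem 4.1 states that an unpenalized minimizer $\hat w$ of (2) satisfies

$$\mathbb E_S[L_T(\hat w)-L_T(w_T^*)]\le 2BX\sqrt{\frac{\bar V}{N}},\qquad \bar V=\frac{C_+^2p_+^2}{p_{T,+}}+\frac{C_-^2p_-^2}{p_{T,-}}.\tag{5}$$

Our bounds use

$$V=\mathbb E[a^2+b^2],\qquad \kappa_N=\left(1-\frac{e^{-N}N^N}{N!}\right)^{-1},\qquad \nu=\kappa_N\sqrt{\frac VN}.\tag{6}$$

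Since $s^2\le s$ and $(1-s)^2\le1-s$, we have $V\le\bar V$. Second moments of the weights are familiar from importance weighting (Cortes et al., 2010), and they also appear inside the proof of (5).

Stirling's formula gives $1<\kappa_N\le(1-(2\pi N)^{-1/2})^{-1}$. This correction depends on the total sample size, not on the number of positives. For example, $\kappa_N<1.013$ once $N\ge1000$.

### 4.2. Variance reduction

**Theorem 4.1** (*Penalized proxy loss bound*). *Under Assumptions 1–4, for every $N\ge1$ and $\mu>0$,*

$$\mathbb E_S[L_T(\hat w_\mu)-L_T(w_T^*)]\le\frac{BX}{4}\left(\mu+\frac{\nu^2}{\mu}\right).$$

*In particular, the choice $\mu=\nu$ gives*

$$\mathbb E_S[L_T(\hat w_\nu)-L_T(w_T^*)]\le\frac{\kappa_N}{2}\,BX\sqrt{\frac VN}.\tag{7}$$

The right-hand side of (7) is at most $\kappa_N/4$ times that of (5). The same factor is obtained with $\mu=\kappa_N\sqrt{\bar V/N}$, which uses only the quantities already needed to define the weights.

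The bound is also strictly smaller than (4) for every $N\ge2$, because $V\le2\,\mathbb E[\max\{a,b\}^2]$ and $\kappa_N<\sqrt2$. The ratio tends to $1/2$ for hard labels, and also in the balanced setting when $V\to\infty$.

The proof, given in Appendix A, rests on a cancellation. Suppose that $B=X=1$, and let $R$ be the standard deviation of the learned weight vector. We show that the expected generalization gap is at most $\nu R$. The penalty makes the expected training loss at most $L_T(w_T^*)+\mu/4-\mu R^2$. A learner that fluctuates enough to overfit therefore also has a low training loss, and the two terms in $R$ together cost at most $\nu^2/(4\mu)$.

**Corollary 4.1.1** (*Balanced setting*). *In the balanced setting,*

$$\mathbb E_S[L_T(\hat w_\nu)-L_T(w_T^*)]\le\frac{\kappa_NBX}{4\sqrt N}\sqrt{\frac{\mathbb E[s^2]}{p_{T,+}^2}+\frac{\mathbb E[(1-s)^2]}{p_{T,-}^2}}\le\frac{\kappa_NBX}{4\sqrt N}\sqrt{\frac1{p_{T,+}}+\frac1{p_{T,-}}}.$$

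### 4.3. Joint bound on bias and variance

Following Tanimoto et al. (2022), let $\eta$ be a Bernoulli variable with mean $s(z)$ given $(x,z)$. Define

$$\mathrm{TV}_+=\mathrm{TV}\big(p(x|\eta=1),p(x|y=1)\big),\qquad \mathrm{TV}_-=\mathrm{TV}\big(p(x|\eta=0),p(x|y=0)\big),$$

where $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The bias level is

$$\beta=2C_+p_+\mathrm{TV}_++2C_-p_-\mathrm{TV}_-.$$

In the balanced setting, $\beta=\mathrm{TV}_++\mathrm{TV}_-$. There, (5) and their Proposition 4.2 give

$$\mathbb E_S[L(\hat w)-L(w^*)]\le2BX\sqrt{\bar V/N}+c_\ell\,\beta,\tag{8}$$

where $c_\ell$ is the oscillation of $\ell$ on $[-BX,BX]$. It can be as large as $2BX$, and it is at least $BX$ for the hinge and logistic losses.

**Theorem 4.2** (*Cost-sensitive risk bound*). *Under Assumptions 1–4, for every $N\ge1$ and $\mu\ge\nu$,*

$$\mathbb E_S[L(\hat w_\mu)-L(w^*)]\le BX\left(\frac\beta2+\frac\mu4+\frac{\nu^2+\beta^2}{4\mu}\right).\tag{9}$$

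*In particular, the choice $\mu=\sqrt{\nu^2+\beta^2}$ gives*

$$\mathbb E_S[L(\hat w_\mu)-L(w^*)]\le\frac{BX}{2}\left(\beta+\sqrt{\beta^2+\nu^2}\right).\tag{10}$$

The proof is in Appendix B. Both $\nu$ and $\beta$ may be replaced throughout by upper bounds.

In units of $BX$, the variance alone costs $\nu/2$ and the bias alone costs $\beta$. When both are present, (10) is strictly below their sum. In particular, a small bias costs only about $\beta/2$.

Precise knowledge of $\beta$ is unnecessary as long as $\beta\le\nu$. In that range, (9) with $\mu=\nu$ exceeds (10) by less than 4%.

### 4.4. Minimax optimality

We now let a learner be any measurable, possibly randomized, map from training sets to $\mathbb R^d$. It may know everything except $p(x|z)$, and its output need not satisfy the norm constraint. For a given law of $z$ and soft label $s$, define

$$\mathcal M_T(\ell)=\sup_d\ \inf_{\hat w}\ \sup_{p(x|z)}\ \mathbb E[L_T(\hat w)-L_T(w_T^*)],$$

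$$\mathcal M(\beta_0)=\sup_{\ell,\,d}\ \inf_{\hat w}\ \sup_{p(x|z):\,\beta\le\beta_0}\ \mathbb E[L(\hat w)-L(w^*)].$$

The suprema are subject to Assumptions 2–4. We let $N\to\infty$ with $B$ and $X$ fixed. The law of $z$ and the function $s$ may change with $N$.

**Assumption 5.** The setting is balanced, $p_{T,+}\le1/2$, and $N\,\mathbb E[s^2]\to\infty$.

For hard labels, the last condition says that the expected number of positives diverges.

**Theorem 4.3** (*Minimax proxy risk*). *Let $\ell(u)=(1-u)_+$ and $BX\ge\sqrt2$. Suppose that Assumption 5 holds, and that either $s=y$ or $V\to\infty$. Then*

$$\mathcal M_T(\ell)=(1+o(1))\,\frac{BX}{2}\sqrt{\frac VN}.$$

**Corollary 4.3.1** (*Conventional cost-sensitive learning*). *For the hinge loss with $BX\ge\sqrt2$, $p_+\le1/2$, and $Np_+\to\infty$, the minimax excess balanced risk is*

$$(1+o(1))\,\frac{BX}{4\sqrt{Np_+p_-}}.$$

At $p_+=1/2$, this is ordinary classification, and the minimax risk is asymptotic to $BX/(2\sqrt N)$.

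**Theorem 4.4** (*Minimax cost-sensitive risk*). *Suppose that Assumption 5 holds, $V\to\infty$, and $p_+=o(\mathbb E[s^2])$. Let $\beta_N\to0$ satisfy $\nu=O(\beta_N)$ and $Np_+\beta_N^2\to0$. Then*

$$\mathcal M(\beta_N)=(1+o(1))\,\frac{BX}{2}\left(\beta_N+\sqrt{\beta_N^2+\frac VN}\right).$$

These conditions describe the situation for which soft labels were introduced. The condition $V\to\infty$ says that the problem remains imbalanced, and $p_+=o(\mathbb E[s^2])$ says that near-miss instances far outnumber the positives. The condition $Np_+\beta_N^2\to0$ says that the bias is small compared with the error of learning from the true positives alone.

For example, take the sigmoid soft label with $T=1$. Let $z$ equal $1$ with probability $N^{-1/2}$, equal $-1$ with probability $N^{-1/4}$, and equal $-N$ otherwise. Then $\nu$ has order $N^{-3/8}$, and the theorem applies whenever $N^{-3/8}=O(\beta_N)$ and $\beta_N=o(N^{-1/4})$.

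Both theorems are proved in Appendix C with one construction. A vanishing fraction of the instances confines all good weight vectors to a convex body built from a random code. The other instances act as a Gaussian channel that transmits one codeword. The rate of the code is slightly above capacity, so the learner cannot identify the codeword. The convex body also prevents it from gaining by rescaling its estimate.

### 4.5. Connection to learning using privileged information

Positivity is privileged information in the sense of Vapnik and Vashist (2009). It could also be used to train a teacher model (Lopez-Paz et al., 2016), to rank instances, or to guide oversampling. Theorem 4.4 covers every such procedure whose output is a linear score. In its regime, none of them has a better worst-case leading term than weighting the instances and solving (3).

## 5. Summary

We have shown that a quadratic penalty improves the proxy loss bound of Tanimoto et al. (2022) by a factor of at least $4/\kappa_N$. We have also identified $\frac12BX(\beta+\sqrt{\beta^2+V/N})$ as the asymptotic minimax cost of learning from plentiful near-miss instances.

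The upper bounds hold for every sample size, but they require convexity and, like (5), population-level costs. The lower bounds are asymptotic and take the worst case over the dimension. Theorem 4.4 also takes the worst case over the loss. The exact constants for the logistic loss and for nonconvex losses are not settled here.

## Appendix A. Proof of Theorem 4.1

In all appendices we take $B=X=1$. The general case follows by rescaling $w$ and $x$ and replacing $\ell(u)$ with $\ell(BXu)/(BX)$. Let $\mathbb B$ be the closed unit ball. For a continuous function $H$ on $\mathbb B$, write $\Phi(H)=\max_{w\in\mathbb B}H(w)$.

For an instance $\xi=(x,z)$, define

$$f_\xi(w)=-a\,\ell(w^\top x)-b\,\ell(-w^\top x),\qquad f^+_\xi(w)=a\,w^\top x,\qquad f^-_\xi(w)=-b\,w^\top x.$$

Bars denote expectations over $\xi$, so $\bar f=-L_T$. Since $\ell$ is nonincreasing and 1-Lipschitz,

$$f_\xi(w)-f_\xi(w')\le\max\left\{f^+_\xi(w)-f^+_\xi(w'),\ f^-_\xi(w)-f^-_\xi(w')\right\}.\tag{A.1}$$

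Indeed, the first term is an upper bound if $w^\top x\ge w'^\top x$, and the second is an upper bound otherwise.

We will replace the losses by linear functions one at a time, as in Lindeberg's method and in the proof of the contraction principle (Ledoux & Talagrand, 1991). We use rare jumps in place of random signs. Bergenthum and Rüschendorf (2007) give related comparisons of jump processes.

**Lemma A.1** (*Replacement of a rare jump*). *Let $0<\epsilon<1/2$. Let $F$ equal $f_\xi$ with probability $\epsilon$, and zero otherwise. Let $G$ equal $f_\xi^+$ or $f_\xi^-$ with probability $\epsilon$ each, and zero otherwise. These choices are independent of $\xi$. Then, for every continuous $H$,*

$$\mathbb E\,\Phi(H+F-\mathbb EF)\le\mathbb E\,\Phi(H+G-\mathbb EG)+4C_0\epsilon^2,$$

*where $C_0=\max_{\mathbb B}|\bar f-\bar f^+-\bar f^-|$.*

**Proof.** Let $w_0$ maximize $H_0=H-\epsilon\bar f$. For a continuous function $g$, put

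$$D(g)=\Phi(H_0+g)-H_0(w_0)-g(w_0)\ge0.$$

Since $D(0)=0$,

$$\mathbb E\,\Phi(H+F-\mathbb EF)=H(w_0)+\epsilon\,\mathbb E D(f_\xi).$$

By (A.1) with $w'=w_0$,

$$D(f_\xi)\le\max\{D(f_\xi^+),D(f_\xi^-)\}\le D(f_\xi^+)+D(f_\xi^-).$$

Now let $H_1=H-\mathbb EG$, so that $|H_1-H_0|\le C_0\epsilon$ on $\mathbb B$. The random variable $\Phi(H_1+G)-(H_1+G)(w_0)$ is nonnegative, and it is also at least $D(G)-2C_0\epsilon$. We use the second bound on the two jump events and the first bound elsewhere. Since $\mathbb E(H_1+G)(w_0)=H(w_0)$, this gives

$$\mathbb E\,\Phi(H_1+G)\ge H(w_0)+\epsilon\,\mathbb E[D(f_\xi^+)+D(f_\xi^-)]-4C_0\epsilon^2.$$

The last three displays prove the lemma. □

The next lemma bounds the generalization gap by the spread of the output. For sub-Gaussian processes, Liu (2025) gives bounds of this type up to universal constants. Here we need the precise constant.

**Lemma A.2** (*Gap and spread*). *Let $W\in\mathbb B$ be the output of a learner. Put $\bar w=\mathbb EW$ and $R^2=\mathbb E\|W-\bar w\|^2$. Then*

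$$\Delta:=\mathbb E[L_T(W)-\hat L_T(W)]\le\nu R.$$

**Proof.** Fix $\theta>0$ and an integer $m>2N$. Put $\epsilon=N/m$ and $H(w)=-\theta\|w-\bar w\|^2$. Let $F_1,\dots,F_m,G_1,\dots,G_m$ be independent copies of the functions in Lemma A.1. Applying that lemma $m$ times, each time conditionally on the other summands, yields

$$\mathbb E\,\Phi\Big(H+\sum_i(F_i-\mathbb EF_i)\Big)\le\mathbb E\,\Phi\Big(H+\sum_i(G_i-\mathbb EG_i)\Big)+\frac{4C_0N^2}{m}.\tag{A.2}$$

The sum on the right is a linear function $w\mapsto\Gamma^\top w$, with $\mathbb E\Gamma=0$ and $\mathbb E\|\Gamma\|^2\le m\epsilon V=NV$. Since

$$H(w)+\Gamma^\top w\le\Gamma^\top\bar w+\frac{\|\Gamma\|^2}{4\theta},$$

the expectation on the right of (A.2) is at most $NV/(4\theta)$.

The sum on the left has the law of $\sum_{n\le K}f_{\xi_n}-N\bar f$, where $\xi_1,\xi_2,\dots$ are i.i.d. instances and $K\sim\mathrm{Binomial}(m,N/m)$ is independent of them. Realize $W$, independently of $K$, by running the learner on a uniformly random permutation of $\xi_1,\dots,\xi_N$. This leaves $\bar w$, $R$, and $\Delta$ unchanged.

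By symmetry, $\mathbb E[f_{\xi_n}(W)-\bar f(W)]=\Delta$ for $n\le N$. By independence, this expectation is zero for $n>N$. Since $\mathbb EK=N$,

$$\mathbb E\Big[\sum_{n\le K}f_{\xi_n}(W)-N\bar f(W)\Big]=\sum_{n=1}^N\mathbb P(K\ge n)\,\Delta=\Delta\,\mathbb E\min\{K,N\}.$$

Bounding the maximum on the left of (A.2) from below by the value at $W$, we obtain

$$\Delta\,\mathbb E\min\{K,N\}\le\theta R^2+\frac{NV}{4\theta}+\frac{4C_0N^2}{m}.$$

As $m\to\infty$, the law of $K$ tends to the Poisson law $q_k=e^{-N}N^k/k!$. The identity $kq_k=Nq_{k-1}$ gives $\sum_{k<N}(N-k)q_k=Nq_{N-1}=Nq_N$. Hence

$$\mathbb E\min\{K,N\}\to N(1-q_N)=N/\kappa_N.$$

Taking the infimum over $\theta$ now gives $\Delta N/\kappa_N\le R\sqrt{NV}$, as claimed. □

We turn to the theorem. Let $W=\hat w_\mu$ and fix $u\in\mathbb B$. The objective in (3) is $\mu$-strongly convex, so

$$\hat L_T(W)-\hat L_T(u)\le\frac\mu2\left(\|u\|^2-\|W\|^2-\|W-u\|^2\right)=\mu\left(W^\top u-\|W\|^2\right).$$

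Taking expectations and applying Lemma A.2 gives

$$\mathbb E L_T(W)-L_T(u)\le\left(\nu R-\mu R^2\right)+\mu\left(\bar w^\top u-\|\bar w\|^2\right).\tag{A.3}$$

The first term is at most $\nu^2/(4\mu)$, and the second is at most $\mu\|u\|^2/4\le\mu/4$. The choice $u=w_T^*$ completes the proof. □

**Remark.** If $\ell$ is convex but not monotone, (A.1) holds with $f_\xi^\pm(w)=\pm(a+b)w^\top x$. Theorem 4.1 then holds with $V$ replaced by $2\,\mathbb E[(a+b)^2]$, which is at most $2\bar V$ by Jensen's inequality. This still improves (5) by a factor of at least $2\sqrt2/\kappa_N$.

## Appendix B. Proof of Theorem 4.2

Keep the notation of (A.3), now with $u=w^*$. Define the signed measures

$$\Sigma_+=p(x|y=1)-p(x|\eta=1),\qquad \Sigma_-=p(x|y=0)-p(x|\eta=0).$$

Then

$$(L-L_T)(w)-(L-L_T)(u)=\sum_\pm C_\pm p_\pm\int\left\{\ell(\pm w^\top x)-\ell(\pm u^\top x)\right\}\Sigma_\pm(\mathrm dx).$$

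The positive and negative parts of $\Sigma_\pm$ each have mass $\mathrm{TV}_\pm$. Moreover, $\ell(\alpha)-\ell(\alpha')\le(\alpha'-\alpha)_+$ for all real $\alpha,\alpha'$. On each of the four parts, the signed integrand is therefore at most $(x^\top(u-w))_+$ or at most $(-x^\top(u-w))_+$. The four weighted masses add up to $\beta$.

Let $v$ be a unit vector that maximizes $\mathbb E(v^\top(u-W))_+$, and put $Z=v^\top(u-W)$. Setting $w=W$ above, taking expectations, and adding (A.3), we obtain

$$\mathbb EL(W)-L(u)\le\nu R-\mu R^2+\mu\left(\bar w^\top u-\|\bar w\|^2\right)+\beta\,\mathbb EZ_+.\tag{B.1}$$

*Case 1: $\mathbb P(Z>0)\ge1/2$.* Since $W\in\mathbb B$, we have $-Z\le1-v^\top u$. Therefore

$$\mathbb EZ_+=\mathbb EZ+\mathbb E(-Z)_+\le v^\top(u-\bar w)+\frac{1-v^\top u}{2}=\frac{1+v^\top u}{2}-v^\top\bar w.$$

Substituting this into (B.1) and maximizing over $R$ and $\bar w$ bounds the right-hand side by

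$$\frac{\nu^2}{4\mu}+\frac{\beta(1+v^\top u)}2+\frac{\|\mu u-\beta v\|^2}{4\mu}=\frac{\nu^2+\beta^2}{4\mu}+\frac\beta2+\frac{\mu\|u\|^2}{4}.$$

*Case 2: $\mathbb P(Z>0)<1/2$.* The Cauchy–Schwarz inequality gives $(\mathbb EZ_+)^2\le\frac12\mathbb E[Z_+^2]$. Since the positive part is 1-Lipschitz, it follows that

$$(\mathbb EZ_+)^2\le\mathrm{Var}(Z_+)\le\mathrm{Var}(Z)\le R^2.$$

The right-hand side of (B.1) is then at most

$$\frac{(\nu+\beta)^2}{4\mu}+\frac\mu4\le\frac{\nu^2+\beta^2}{4\mu}+\frac\beta2+\frac\mu4,$$

where we used $\nu\le\mu$. Both cases give (9), and (10) follows by substitution. □

## Appendix C. Proofs of Theorems 4.3 and 4.4

The upper bounds follow from Theorems 4.1 and 4.2, since $\kappa_N\to1$. It remains to prove the lower bounds.

### C.1. A code slightly above capacity

Let $\varphi$ be the density of $\mathcal N(0,I_d/d)$. The following lemma uses the soft-covering argument of information theory (Han & Verdú, 1993; Wyner, 1975). The truncation step is the one used for importance sampling by Chatterjee and Diaconis (2018).

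**Lemma C.1** (*Code*). *Fix $t>0$ and $\gamma,\varepsilon\in(0,1)$, and put $\rho=t/\sqrt{1+t^2}$. There exist integers $d,J$ and nonzero vectors $c_1,\dots,c_J\in\mathbb R^d$, with directions $\omega_j=c_j/\|c_j\|$, such that:*

1. *$\big|\|c_j\|-t\big|\le\varepsilon$ and $\|\omega_j\|_\infty\le\gamma$ for all $j$.*
2. *The support function $h(r)=\max_{w\in\mathcal K}w^\top r$ of $\mathcal K=\mathrm{conv}(\rho\mathbb B\cup\{\pm\omega_1,\dots,\pm\omega_J\})$ satisfies*

$$\mathcal I:=\int h\Big(\frac1J\sum_j\omega_j\,\varphi(r-c_j)\Big)\mathrm dr\le\rho^2+\varepsilon.$$

**Proof.** All limits in this proof are for $d\to\infty$. Put

$$\Lambda_0=(1+t^2)^{d/2}e^{d^{3/4}},\qquad J=\lceil d\Lambda_0\rceil,$$

and draw the $c_j$ independently from $\mathcal N(0,t^2I_d/d)$. Let $q$ be the density of $\mathcal N(0,(1+t^2)I_d/d)$, and let $\Lambda(c,r)=\varphi(r-c)/q(r)$. If $r\sim q$ is independent of the code, the homogeneity of $h$ gives

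$$\mathbb E\,\mathcal I=\mathbb E\,h(\bar\omega(r)),\qquad\bar\omega(r)=\frac1J\sum_j\omega_j\Lambda(c_j,r).$$

Let $c$ be distributed as $c_1$, and let $g\sim\varphi$ be independent of $c$. For fixed $r$, the mean of $\bar\omega(r)$ is

$$m(r)=\mathbb E\big[\,c/\|c\|\ \big|\ c+g=r\,\big].$$

Split each summand of $\bar\omega(r)$ according to whether $\Lambda\le\Lambda_0$. Since $\mathbb E_c\Lambda(c,r)=1$, the average of the truncated summands has total variance at most $\Lambda_0/J$. A change of measure for the remaining part gives

$$\mathbb E\|\bar\omega(r)-m(r)\|\le\sqrt{\Lambda_0/J}+2\,\mathbb P\big(\Lambda(c,c+g)>\Lambda_0\big).$$

The variable $\log\Lambda(c,c+g)-\frac d2\log(1+t^2)$ is half the difference of two $\chi_d^2$ variables. It has mean zero and variance at most $2d$. By Chebyshev's inequality, the probability above is at most $2/\sqrt d$, so the right-hand side tends to zero.

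Since $\mathbb E[c\mid c+g=r]=\rho^2r$, we also have

$$\mathbb E\|m(r)-\rho^2r/t\|\le\mathbb E\big|1-\|c\|/t\big|\to0.$$

The function $h(r)=\max\{\rho\|r\|,\max_j|\omega_j^\top r|\}$ is 1-Lipschitz, and $\rho^2\,\mathbb E\|r\|/t\le\rho$. Rotational invariance therefore gives

$$\mathbb E\,\mathcal I\le\rho\,\mathbb E\max\Big\{\rho,\ \max_j|\omega_{j,1}|\Big\}+o(1),$$

where $\omega_{j,1}$ is the first coordinate of $\omega_j$.

The variable $1-\omega_{j,1}^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law. Rescaling its defining integral gives

$$\mathbb P(|\omega_{j,1}|\ge\rho')\le(1-\rho'^2)^{(d-1)/2},\qquad 0<\rho'<1.\tag{C.1}$$

Because $(1+t^2)(1-\rho^2)=1$, we have $J(1-\rho'^2)^{(d-1)/2}\to0$ for every $\rho'\in(\rho,1)$. A union bound yields $\mathbb E\,\mathcal I\le\rho^2+o(1)$.

Let $\phi$ be the fraction of indices that violate property 1. Concentration of $\|c_j\|$ and (C.1) give $\mathbb E\phi\to0$. For large $d$, some realization therefore satisfies $\mathcal I+2\phi\le\rho^2+\varepsilon$. In particular, $\phi<1$.

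Delete the violating indices. This changes the uniform weights by $2\phi$ in $\ell_1$ norm and can only decrease $h$. Hence $\mathcal I$ increases by at most $2\phi$, and the remaining code has both properties. □

### C.2. The hard distributions

We treat Theorem 4.3 as Case I and Theorem 4.4 as Case II. Denote the risk of interest by $L_\circ$ and its weights by $a_\circ,b_\circ$.

- **Case I.** Here $L_\circ=L_T$ and $(a_\circ,b_\circ)=(a,b)$. Take $t=1$, and let $\gamma$ be the margin of the rescaled hinge loss. It is the reciprocal of the original $BX$, so $\gamma\le\rho=1/\sqrt2$.
- **Case II.** Here $L_\circ=L$, $a_\circ=y/(2p_+)$, and $b_\circ=(1-y)/(2p_-)$. Fix any $t>0$ and take $\gamma=\rho$.

In both cases, $\mathbb Ea_\circ=\mathbb Eb_\circ=1/2$. Fix $\varepsilon\in(0,1)$ and a code from Lemma C.1. From now on, all limits are for $N\to\infty$ with this code fixed.

Assumption 5 gives $a,b\le1/(2p_{T,+})$ and $b\le1$. Since $\mathbb Ea=\mathbb Eb=1/2$,

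$$\frac{\mathbb E[s^2]}{4p_{T,+}^2}\le V\le\frac1{2p_{T,+}}\le\frac1{2\,\mathbb E[s^2]}.\tag{C.2}$$

In particular, $\nu\to0$.

**The tilt.** We choose a function $\psi(z)$ such that

$$|\psi|\le\frac1{2p_{T,+}},\qquad\mathbb E[\psi^2]\sim V,\qquad\mathbb E[(a_\circ-b_\circ)\psi]\sim V.\tag{C.3}$$

In Case I, take $\psi=a-b$. Both expectations equal $V-2\,\mathbb E[ab]$. For hard labels, $ab=0$. In general, $\mathbb E[ab]\le\mathbb Ea\,\mathbb Eb=1/4$, because $a$ increases and $b$ decreases with $s$. Thus (C.3) holds.

In Case II, take

$$\psi=(1-y)\,a+y\,\bar\psi,\qquad\bar\psi=\frac{\mathbb E[a^2(1-y)]}{\mathbb E[a(1-y)]}.$$

The bound on $|\psi|$ holds because $\bar\psi$ is a weighted average of values of $a$. Since $\mathbb E[b^2]\le1/2$ and $V\to\infty$, we have $\mathbb E[a^2]\sim V$. The condition $p_+=o(\mathbb E[s^2])$ and (C.2) give

$$\mathbb E[a^2y]=o(V),\qquad\mathbb E[ay]\to0,\qquad p_+V\to0.$$

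Hence $\bar\psi\sim2V$ and $\mathbb E[\psi^2]\sim V$. Also $\mathbb E[a_\circ\psi]=\bar\psi/2\sim V$, while $\mathbb E\psi$ and $\mathbb E[b_\circ\psi]$ are bounded. Thus (C.3) holds again.

**The feature values.** Let $\|\cdot\|_{\mathcal K}$ be the norm with unit ball $\mathcal K$, and let $\mathcal K^\circ$ be the polar body. Since $\rho\mathbb B\subset\mathcal K\subset\mathbb B$ and $\gamma\le\rho$, we have $\gamma\mathcal K^\circ\subset\mathbb B$. We use three finite symmetric subsets of $\mathbb B$:

- $\mathcal X_0=\{\pm e_1,\dots,\pm e_d\}$, the signed coordinate vectors;
- $\mathcal X_1$, a subset of the interior of $\gamma\mathcal K^\circ$ whose convex hull contains $\gamma\mathcal K^\circ/(1+\varepsilon)$;
- $\mathcal X_2=\{\pm\omega_1,\dots,\pm\omega_J\}$.

They are disjoint, because points of $\mathcal X_1$ have norm below one and $\|\omega_j\|_\infty<1$. By polarity,

$$\frac{\gamma\|w\|_{\mathcal K}}{1+\varepsilon}\le\max_{x\in\mathcal X_1}w^\top x\le\gamma\|w\|_{\mathcal K}.\tag{C.4}$$

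Let $Q$ spread mass $\pi_i$ uniformly over $\mathcal X_i$, where $\pi_0=1-\pi_1-\pi_2$. The remaining parameters are as follows.

| | $\pi_1$ | $\pi_2$ | $\lambda$ | $\zeta$ |
|---|---|---|---|---|
| Case I | $\sqrt\nu$ | $0$ | $0$ | $1$ |
| Case II | $\max\{\beta_N,\ Np_+\beta_N^2\}^{1/4}$ | $\pi_1^3$ | $(1-\varepsilon)\beta_N$ | $\beta_N/\pi_1^2$ |

In Case II, $\nu+\lambda$ has the same order as $\beta_N$. In both cases, therefore,

$$\pi_0\to1,\qquad\frac{\zeta\pi_1}{\nu+\lambda}\to\infty,\qquad\frac{\zeta\pi_2}{\nu+\lambda}\to0.\tag{C.5}$$

**The loss and the distributions.** Take

$$\ell(u)=\gamma-u+\zeta(u-\gamma)_+.$$

In Case I, this is the rescaled hinge loss. In Case II, $\zeta\le\pi_1^2\to0$, so $\ell$ satisfies Assumptions 3 and 4 for large $N$.

Put $\tilde x=x\,I(x\in\mathcal X_0)$ and $\tau=d/\sqrt{NV}$. Let $P_j$ have the prescribed law of $z$ and the conditional law

$$P_j(\mathrm dx|z)=\big(1+\tau\psi(z)\,c_j^\top\tilde x\big)\,Q(\mathrm dx)+\lambda y\,(\delta_{\omega_j}-\delta_{-\omega_j})(\mathrm dx),\tag{C.6}$$

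where $\delta_\omega$ is the point mass at $\omega$. This measure has total mass one. It is nonnegative for large $N$, because (C.2) and (C.3) give

$$\tau|\psi|\le\frac d{\sqrt{N\,\mathbb E[s^2]}}\to0,\tag{C.7}$$

and because $\lambda/\pi_2\le\pi_1\to0$ in Case II.

**The bias constraint in Case II.** The law $p(x|\eta=1)$ is the average of (C.6) with weight $2a(z)$. The definition of $\bar\psi$ gives $\mathbb E[2a\psi]=\bar\psi$. Consequently,

$$p(x|y=1)-p(x|\eta=1)=\lambda\big(1-2\,\mathbb E[ay]\big)(\delta_{\omega_j}-\delta_{-\omega_j}),$$

so $\mathrm{TV}_+\le\lambda$.

The laws $p(x|y=0)$ and $p(x|\eta=0)$ are averages of (C.6) with uniformly bounded weights. Each is therefore within total variation distance $O(\tau\,\mathbb E\psi+\lambda p_+)$ of $Q$. Since $\tau=O(\nu/V)$ and $p_+\to0$, we get $\mathrm{TV}_-=o(\beta_N)$. Thus every $P_j$ has $\beta\le\beta_N$ for large $N$.

### C.3. Reduction to estimating the codeword

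Under $P_j$, the risk is

$$L_\circ(w)=\gamma-w^\top\mathbb E[(a_\circ-b_\circ)x]+\Pi_j(w),$$

where

$$\Pi_j(w)=\zeta\,\mathbb E\left[a_\circ(w^\top x-\gamma)_++b_\circ(-w^\top x-\gamma)_+\right]\ge0.$$

We have $\mathbb E_Q[x]=0$ and $\mathbb E_Q[x\tilde x^\top]=\pi_0I_d/d$. Together with (C.3) and (C.6), this gives

$$\mathbb E[(a_\circ-b_\circ)x]=\alpha_j\omega_j,\qquad\alpha_j=(1+o(1))\,\nu\|c_j\|+\lambda.$$

For large $N$, we thus have $\alpha_j>0$ and $|\alpha_j-(\nu t+\lambda)|\le2\varepsilon\nu$ for every $j$.

By property 1 and (C.4), the sets $\mathcal X_0$ and $\mathcal X_1$ contribute nothing to $\Pi_j(\omega_j)$. Hence

$$\Pi_j(\omega_j)\le\zeta\pi_2=o(\nu+\lambda).$$

For an arbitrary $w\in\mathbb R^d$, keep only a maximizer in (C.4) and its negative in the expectation defining $\Pi_j(w)$. By (C.5), for large $N$,

$$\Pi_j(w)\ge\frac{\zeta\pi_1\gamma}{(1+\varepsilon)|\mathcal X_1|}\big(\|w\|_{\mathcal K}-1-\varepsilon\big)_+\ge\alpha_j\left\{(\|w\|_{\mathcal K}-1)_+-\varepsilon\right\}.$$

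Put $\tilde w=w/\max\{1,\|w\|_{\mathcal K}\}\in\mathcal K$. Since $\mathcal K\subset\mathbb B$, we have $\omega_j^\top(w-\tilde w)\le(\|w\|_{\mathcal K}-1)_+$. Comparing $w$ with $\omega_j\in\mathbb B$ now gives, uniformly in $w$ and $j$,

$$\begin{aligned}L_\circ(w)-\min_{\mathbb B}L_\circ&\ge\alpha_j\left(1-\omega_j^\top\tilde w-\varepsilon\right)-o(\nu+\lambda)\\&\ge(\nu t+\lambda)\left(1-\omega_j^\top\tilde w-\varepsilon\right)-4\varepsilon\nu-o(\nu+\lambda).\end{aligned}\tag{C.8}$$

### C.4. The Gaussian limit

We show that, uniformly over all $\mathcal K$-valued estimators $\tilde W$,

$$\frac1J\sum_j\mathbb E_{P_j}[\omega_j^\top\tilde W]\le\rho^2+\varepsilon+o(1).\tag{C.9}$$

Let $P_j^0$ be defined by (C.6) with $\lambda=0$. In Case I, it equals $P_j$. In Case II,

$$N\chi^2(P_j\,\|\,P_j^0)\le\frac{4JNp_+\lambda^2}{\pi_2}\le4J\pi_1\to0.$$

The total variation distance between the two laws of the training set therefore tends to zero. Since $|\omega_j^\top\tilde W|\le1$, it suffices to prove (C.9) for $P_j^0$.

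The remaining step is a local asymptotic normality computation (see van der Vaart, 1998). Let $\mathbb E_0$ refer to the law under which $x\sim Q$ is independent of $z$. Relative to this law, the likelihood ratio of the training set under $P_j^0$ is

$$\Lambda_{N,j}=\prod_{n=1}^N(1+c_j^\top U_n),\qquad U_n=\tau\psi(z_n)\tilde x_n.$$

Under $\mathbb E_0$, the vectors $U_n$ are i.i.d. and centered. They are uniformly $o(1)$ by (C.7), and $N\,\mathbb E_0[U_1U_1^\top]\to dI_d$ by (C.3). The Lindeberg theorem shows that $\sum_nU_n$ converges in law to $d\cdot g$, where $g\sim\varphi$. Also, $\sum_n(c_j^\top U_n)^2\to d\|c_j\|^2$ in probability, since its mean converges to this value and its variance tends to zero.

Expanding the logarithm gives the following convergence in law, jointly in $j$:

$$\Lambda_{N,j}\ \Rightarrow\ \exp\Big(d\,c_j^\top g-\frac d2\|c_j\|^2\Big)=\frac{\varphi(g-c_j)}{\varphi(g)}.$$

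The second moments $\mathbb E_0\Lambda_{N,j}^2=(1+\mathbb E_0(c_j^\top U_1)^2)^N$ are bounded, so the likelihood ratios are uniformly integrable. Consequently,

$$\frac1J\sum_j\mathbb E_{P_j^0}[\omega_j^\top\tilde W]=\mathbb E_0\Big[\tilde W^\top\frac1J\sum_j\omega_j\Lambda_{N,j}\Big]\le\mathbb E_0\,h\Big(\frac1J\sum_j\omega_j\Lambda_{N,j}\Big)\to\mathcal I.$$

Lemma C.1 now gives (C.9).

### C.5. Conclusion

Apply (C.8) to the output of any learner, average over $j$, and use (C.9). Since $1-\rho^2=1/(1+t^2)$, the expected excess risk under some $P_j$ is at least

$$(\nu t+\lambda)\left(\frac1{1+t^2}-2\varepsilon\right)-4\varepsilon\nu-o(\nu+\lambda).$$

In Case I, $t=1$ and $\lambda=0$. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\liminf\mathcal M_T(\ell)/\nu\ge1/2$. This proves Theorem 4.3. Corollary 4.3.1 is the case $s=y$, in which $L_T=L$ and $V=1/(4p_+p_-)$.

In Case II, the ratio $\nu/\beta_N$ is bounded, so it suffices to consider subsequences along which it converges to some $\vartheta\ge0$. Letting $N\to\infty$ and then $\varepsilon\to0$, and recalling that $t$ was arbitrary, we obtain

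$$\liminf\frac{\mathcal M(\beta_N)}{\beta_N}\ge\sup_{t>0}\frac{\vartheta t+1}{1+t^2}=\frac{1+\sqrt{1+\vartheta^2}}{2}.$$

For the last equality, substitute $t=\tan(\theta/2)$, which turns the fraction into $(1+\cos\theta+\vartheta\sin\theta)/2$. The result matches (10), and Theorem 4.4 follows. □
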